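# The Exact Minimax Limit of Supervised Linear Dimensionality Reduction for Two Gaussian Classes

Claude

*Autonomous unpublished manuscript*

**Supervised projections such as Linear Optimal Low-rank projection (LOL) have been justified by showing that they keep more Chernoff information than particular competitors. This leaves open how much any learned projection can guarantee. We answer that question for two Gaussian classes with unknown means and a common, unrestricted covariance. Suppose that $n$ labeled samples are used to reduce $p$ features to $d<p$ linear combinations. Define efficiency as the ratio of the Chernoff information after and before projection, each offset by a constant (one half for balanced classes). The best worst-case expected efficiency is exactly $1-(p-d)/(n+d-2)$ if $n+d\ge p+2$, and exactly zero otherwise. With known means the offset is unnecessary, and we determine the entire optimal distribution of the retained fraction. Above the threshold, the optimum is attained by applying Fisher's discriminant to the mean difference together with $d-1$ arbitrary fixed vectors. By comparison, the worst-case guarantee of LOL is zero at every sample size for which $d\le n-2$.**

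Classification of high-dimensional data often begins by replacing the features with a few linear combinations learned from labeled examples. Whatever this step discards is lost to every later analysis. Vogelstein et al. [1] proposed measuring the loss by Chernoff information, and asked which projection is the best one that can be estimated. They singled out two Gaussian classes with a shared unknown covariance as the basic case. Their method, LOL, joins the difference of the class means to the leading eigenvectors of the within-class covariance. They proved that its population version is at least as good as reduced-rank Linear Discriminant Analysis (rrLDA), and gave conditions under which it beats Principal Components Analysis (PCA). Their finite-sample comparison assumes a sparse spiked covariance.

Three lines of work bear on how far such results can be pushed. The first finds optimal projections when the parameters are known [2]. With a common covariance this is immediate, because Fisher's direction loses nothing.

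The second computes the loss of a particular estimated projection. For a known signal, Reed, Mallett and Brennan [3] showed that the sample Fisher direction retains a Beta-distributed fraction of the signal-to-noise ratio. Khatri and Rao [4] treated real and complex data and several signals; see [5] for a survey. These calculations do not bound the performance of other projections.

The third proves minimax bounds. Optimal classification rates are known under sparsity [6] and factor structure [7]. Mourtada [8] found the exact minimax risk of random-design regression, the analogue of $d=1$ here. Closest to our question, Aimoldin et al. [9] found the exact minimax risk of capturing a mean shift in a subspace of any prescribed dimension, when the covariance is known up to scale. To our knowledge, no exact finite-sample result covers general $d$ with an unknown covariance.

We supply that result. *The key observation is that, above a threshold, one more output dimension is worth exactly one more sample together with one fewer feature.* The main work is to prove that no projection can trade at a better rate.

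### Scoring a Learned Projection

Let the classes be $\mathcal N(\mu_0,\Sigma)$ and $\mathcal N(\mu_1,\Sigma)$ in $\mathbb R^p$, with $\Sigma\succ0$ and $\delta=\mu_1-\mu_0$. For a $d\times p$ matrix $A$, put
$$\Delta^2=\delta^\top\Sigma^{-1}\delta,\qquad \Delta_A^2=\delta^\top A^\top(A\Sigma A^\top)^\dagger A\delta .$$
The Chernoff information is $\Delta^2/8$ before projection and $\Delta_A^2/8$ after it. The class sizes $n_0,n_1\ge1$ are fixed, with $n=n_0+n_1$ and $w=n_0n_1/n^2$. We use two scores:
$$\rho=\frac{\Delta_A^2}{\Delta^2},\qquad \mathrm{Eff}=\frac{1+w\Delta_A^2}{1+w\Delta^2}.$$

The *retained fraction* $\rho$ is defined when $\delta\ne0$. The *efficiency* Eff discounts losses when there is almost no information to lose. It also has a direct meaning. Under class priors $n_c/n$, the best affine predictor of the label has mean squared error $w/(1+w\Delta^2)$, so Eff is the ratio of that error before and after projection.

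### The Geometric Intuition of Padded LDA

The optimal projection, which we call *padded LDA*, is built as follows:

1. Before seeing the data, fix any $d-1$ linearly independent vectors.
2. Compute the sample mean difference $\hat\delta$ and the within-class scatter matrix $S$.
3. Let $H$ be the span of $\hat\delta$ and the fixed vectors.
4. Project onto $\{v:Sv\in H\}$, which is $S^{-1}H$ when $S$ is invertible.

To see why there is a threshold, suppose that $\delta$ is known and points along the last coordinate. The other $p-1$ coordinates serve only to cancel noise in the last one, through a regression vector $\beta$. A $d$-dimensional projection amounts to an affine space of candidates for $\beta$, of dimension $d-1$. With $m$ residual vectors, $p-1-m$ directions of $\beta$ may remain unobserved. The candidate space must cover them all, which requires $m+d\ge p$.

Above the threshold, the fraction lost by padded LDA is distributed as the leverage of one among $m+d$ independent Gaussian vectors in $\mathbb R^{p-d}$. These leverages sum to $p-d$, so each has mean $(p-d)/(m+d)$. When the means are estimated, $m=n-2$.

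### How Much Can Any Projection Guarantee?

> **Main Theoretical Result.** *Consider two Gaussian classes with unknown means and an unknown common covariance, with $n\ge3$ and $1\le d<p$. Over all rules for learning a $d\times p$ matrix, including randomized ones,*
> $$\sup_{\text{rules}}\ \inf_{\mu_0,\mu_1,\Sigma}\ \mathbb E[\mathrm{Eff}]=\begin{cases}1-\dfrac{p-d}{n+d-2},& n+d\ge p+2,\\[2mm] 0,& n+d<p+2.\end{cases}$$
> *Padded LDA attains this value in the first case.*

At the threshold, the value jumps from $0$ to $d/p$. For $n=p=100$, a size simulated in [1], it is $0$ at $d=1$, $1/6$ at $d=10$, and $49/74$ at $d=50$. At the size of the genomics problem in [1], with $n=306$ and $p=745{,}184$, a positive guarantee requires $d\ge744{,}880$. A guarantee for wide data and small $d$ must therefore restrict the parameters, whatever the algorithm.

Appendix C contains the formal statements and proofs. It also determines the optimal law of $\rho$ when the means are known, and the minimax value of $\mathbb E[1-\rho]$ within a factor of two when they are not.

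### Familiar Projections Do Not Reach the Limit

For $d\le\min(p-1,n-2)$, the worst-case retained fraction of LOL, PCA and rrLDA is zero, however large $n$ is. A single informative feature recorded in small units defeats all three (Proposition 2). This is consistent with the theorems of [1], which compare these methods with one another.

One might respond by requiring a method to be independent of the choice of coordinates. That also falls short when $d\ge2$. With known means and at least $p$ samples, the best such method needs exactly $d-1$ more samples to match padded LDA (Proposition 3). The arbitrary vectors in Step 1 thus have a measurable value.

## Discussion

For $d=1$, the lower bound needs only a diffuse prior on $\beta$, as in [8]. For larger $d$, a rule also chooses the orientation of its candidate space, and it can adapt that choice to the sample covariance. We control this choice by a prior on triangular matrices, followed by a stochastic comparison that removes one coordinate at a time (Lemma 5). The comparison is the new step. Reduction by the triangular group is the classical Hunt–Stein method [10]. That a coordinate-dependent rule can beat all equivariant ones was discovered for covariance estimation by James and Stein [11].

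When $S$ is singular, padded LDA keeps its whole null space. These are the directions of data piling [12], which [1] associates with overfitting. Our scores concern the information in the projected distributions. They do not assert that a classifier trained on the same small sample can extract it.

Our lower bounds use ill-conditioned covariances, so they leave room for good performance on structured data. With unknown means and a given finite separation, we have not determined the exact minimax value of $\mathbb E[1-\rho]$ strictly above the threshold.

## References

1. J. T. Vogelstein, E. W. Bridgeford, M. Tang, D. Zheng, C. Douville, R. Burns and M. Maggioni. Supervised dimensionality reduction for big data. arXiv:1709.01233.
2. B. Chen and J. Kortje. Divergence maximizing linear projection for supervised dimension reduction. arXiv:2408.05827.
3. I. S. Reed, J. D. Mallett and L. E. Brennan. Rapid convergence rate in adaptive arrays. *IEEE Trans. Aerosp. Electron. Syst.* 10, 1974.
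4. C. G. Khatri and C. R. Rao. Effects of estimated noise covariance matrix in optimal signal detection. *IEEE Trans. Acoust. Speech Signal Process.* 35, 1987.
5. O. Besson. A short overview of adaptive multichannel filters SNR loss analysis. arXiv:2102.01421.
6. T. T. Cai and L. Zhang. High-dimensional linear discriminant analysis: optimality, adaptive algorithm, and missing data. arXiv:1804.03018.
7. X. Bing and M. Wegkamp. Optimal discriminant analysis in high-dimensional latent factor models. arXiv:2210.12862.
8. J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. arXiv:1912.10754.
9. A. Aimoldin, Y. Chen, A. Mussabayeva and X. Liu. Detecting a shift is not enough: exact minimax limits of linear representation repair. arXiv:2610.08069.
10. J. Kiefer. Invariance, minimax sequential estimation, and continuous time processes. *Ann. Math. Statist.* 28, 1957.
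11. W. James and C. Stein. Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.* 1, 1961.
12. J. Ahn and J. S. Marron. The maximal data piling direction for discrimination. *Biometrika* 97, 2010.
13. R. J. Muirhead. *Aspects of Multivariate Statistical Theory.* Wiley, 1982.
14. T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 1955.
15. J. Faraut and A. Korányi. *Analysis on Symmetric Cones.* Oxford, 1994.

## A. Theoretical Background

### A.1 The Projection Problem

Throughout, $1\le d<p$ and $q=p-d$. A *rule* is a measurable, possibly randomized, map from the data to a $d\times p$ matrix $A$. With $K=\ker A$,
$$\Delta_A^2=\min_{x\in K}\,(\delta-x)^\top\Sigma^{-1}(\delta-x).\tag{1}$$
Shrinking $K$ cannot decrease this quantity, so we may assume $\dim K=q$.

Both scores are unchanged by $(\delta,\Sigma,K)\mapsto(D\delta,D\Sigma D^\top,DK)$ for invertible $D$. When $\Sigma=I$, we have $1-\rho=\|P_Ku\|^2$, where $u=\delta/\|\delta\|$ and $P_K$ is the orthogonal projector onto $K$.

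If the means are known, subtracting them leaves a $p\times m$ matrix $X$ with independent $\mathcal N(0,\Sigma)$ columns, where $m=n$. If they are unknown, orthonormal within-class contrasts give such a matrix with $m=n-2$. The data are then equivalent to the independent triple $(\bar x_0,\bar x_1,X)$. In both cases $S=XX^\top$. Define
$$\rho_*\sim\mathrm{Beta}\Big(\frac{m+d-q}{2},\frac q2\Big)\ \text{ if } m\ge q,\qquad \rho_*=0\ \text{ if } m<q .$$
In the first case, $\mathbb E\rho_*=1-q/(m+d)$.

### A.2 Three Classical Facts

Write $W_j(\nu)$ for a sum of $\nu$ independent outer products of standard Gaussian vectors in $\mathbb R^j$. When it is added to a larger matrix, it occupies the upper left corner.

**(F1) Bartlett decomposition** [13]. An $N\times m$ standard Gaussian matrix equals $TQ$, where $T$ and $Q$ are independent and $Q$ has $r=\min(m,N)$ orthonormal rows. The $N\times r$ matrix $T$ has independent entries: zero above the diagonal, $T_{ii}\sim\chi_{m-i+1}$ on it, and standard Gaussian below it. For $N>m$, this follows by applying the square case to the first $m$ rows.

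**(F2) Hotelling's law** [13]. If $g\sim\mathcal N(0,I_q)$ is independent of $W\sim W_q(\nu)$ and $\nu\ge q$, then
$$(1+g^\top W^{-1}g)^{-1}\sim\mathrm{Beta}\big((\nu-q+1)/2,\ q/2\big).$$

**(F3) Anderson's inequality** [14]. Let $f\ge0$ be bounded and even, with convex superlevel sets, and let $\xi$ be a centered Gaussian vector. Then $\mathbb Ef(\xi+b)\le\mathbb Ef(\xi)$ for every $b$. Consequently, $\mathbb Ef(\xi)$ is nonincreasing in the covariance of $\xi$, in the semidefinite order.

## B. Formal Definition of Padded LDA and Related Projections

Assume $m\ge q$. Choose an integer $h$ with $\max(1,p-m)\le h\le d$, and put $k=p-h$, so that $q\le k\le m$. Let $H$ be an $h$-dimensional subspace chosen independently of $X$, and let the columns of $B$ be a basis of $H^\perp$.

The row space of $B^\top X$ has dimension $k$ almost surely. Choose a uniformly random $q$-dimensional subspace of it, with orthonormal basis $U\in\mathbb R^{m\times q}$. The *rule of order $h$* has kernel
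$$K=\operatorname{range}(XU).$$
For $h=d$ there is no randomization, and $K=SH^\perp$. The row space of $A$ is then $\{v:Sv\in H\}$, as in padded LDA.

### B.1 Known Means

**Lemma 1.** *If $0\ne\delta\in H$, then $\rho\sim\mathrm{Beta}((m+h-q)/2,q/2)$ for every $\Sigma$. Moreover, when $\Sigma=I$, every unit vector $u$ satisfies*
$$\mathbb E\|P_Ku\|^2=\frac q{m+h}\Big(1+\frac{m-k}{k}\|P_{H^\perp}u\|^2\Big).\tag{2}$$

*Proof.* Replacing $(X,H)$ by $(DX,DH)$ replaces $K$ by $DK$. We may therefore take $\Sigma=I$ and let $H$ be spanned by the last $h$ coordinate vectors. Split $X$ into its first $k$ rows $X_1$ and its last $h$ rows $X_2$.

We can write $U=X_1^\top(X_1X_1^\top)^{-1/2}O$, where $O$ is an independent uniform $k\times q$ orthonormal frame. The Gram matrix of $X_1U$ is $O^\top X_1X_1^\top O\sim W_q(m)$. The matrix $X_2U$ is standard Gaussian and independent of $(X_1,O)$. If $g^\top$ is its last row, then
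$$1-\|P_Ke_p\|^2=1-g^\top(W+gg^\top)^{-1}g=(1+g^\top W^{-1}g)^{-1},$$
where $W\sim W_q(m+h-1)$ is independent of $g$. The law of $K$ is invariant under $O(k)\times O(h)$, so (F2) gives the first claim.

The same invariance gives $\mathbb EP_K=aP_H+bP_{H^\perp}$, and the first claim gives $a=q/(m+h)$. Taking traces yields $ah+bk=q$, so $b=am/k$. This proves (2). ∎

### B.2 Estimated Means

Put $\lambda=nw\Delta^2$, and define
$$\eta_j(\lambda)=\mathbb E\frac1{j+2J},\qquad J\sim\mathrm{Poisson}(\lambda/2).$$
This function decreases in $\lambda$. For $j\ge2$, the identity
$$\lambda\eta_j(\lambda)=\mathbb E\Big[\frac{2J}{j-2+2J};\,J\ge1\Big]\tag{3}$$
shows that $\lambda\eta_j(\lambda)$ is nondecreasing and at most $1$.

Let $\theta$ be the angle between a unit vector $v\in\mathbb R^j$ and a draw from $\mathcal N(\sqrt\lambda v,I_j)$. The Poisson representation of the noncentral chi-square law gives
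$$\mathbb E\sin^2\theta=\mathbb E\frac{\chi^2_{j-1}}{\chi^2_{j-1}+\chi^2_{1+2J}}=(j-1)\eta_j(\lambda).\tag{4}$$

**Lemma 2.** *Let $H=\operatorname{span}(\hat\delta)+H_0$, where $H_0$ is a fixed subspace of dimension $h-1$. For every $\delta\ne0$ and every $\Sigma$, the rule of order $h$ satisfies*
$$\mathbb E[1-\rho]\le\frac q{m+h}\big(1+(m+h-p)\,\eta_{p-h+1}(\lambda)\big).\tag{5}$$

*Proof.* Change coordinates so that $\Sigma=I$. Then $\sqrt{nw}\,\hat\delta\sim\mathcal N(\sqrt\lambda u,I)$, independently of $X$. Put $s=\|P_{H_0^\perp}u\|^2\le1$. Applying (4) inside the $(k+1)$-dimensional space $H_0^\perp$, and then using (3), we obtain
$$\mathbb E\|P_{H^\perp}u\|^2=sk\,\eta_{k+1}(s\lambda)\le k\,\eta_{k+1}(\lambda).$$
Now apply (2) conditionally on $\hat\delta$. ∎

## C. Theorems and Proofs of Main Result

### C.1 A Comparison Inequality for Triangular Gaussian Matrices

Let $N=p-1$ and $r=\min(m,N)$. For $1\le j\le r$, define the $j\times j$ random matrix
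$$M_j=W_j(m+p-2j)+\sum_{i<j}W_i(2),$$
with independent summands. The following is an instance of the convolution rule for Riesz distributions [15]. We verify it directly.

**Lemma 3.** *For $T$ as in (F1), $T^\top T$ has the law of $M_r$.*

*Proof.* Fix $\Theta\succeq0$. Let $D_i$ be the leading principal minor of $I+\Theta$ of order $i$, with $D_0=1$. Write $t_i^\top$ for row $i$ of $T$. For $i\le r$, integrate first over its Gaussian entries and then over its diagonal entry:
$$\mathbb Ee^{-t_i^\top\Theta t_i/2}=D_{i-1}^{-1/2}\,(D_i/D_{i-1})^{-(m-i+1)/2}.$$
Each of the remaining $N-r$ rows contributes $D_r^{-1/2}$. Multiplying,
$$\mathbb Ee^{-\operatorname{tr}(\Theta T^\top T)/2}=D_r^{-(m+p-2r)/2}\prod_{i<r}D_i^{-1}.$$
Since $W_i(\nu)$ has Laplace transform $D_i^{-\nu/2}$, this is the transform of $M_r$. ∎

For $q\le j\le r$ and a $j\times q$ matrix $B$ of rank $q$, define
$$R_j(B)=\big(1+g^\top B(B^\top M_jB)^{-1}B^\top g\big)^{-1},$$
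where $g\sim\mathcal N(0,I_j)$ is independent of $M_j$.

**Lemma 4.** *If $m\ge q$ and $B$ is an invertible $q\times q$ matrix, then $R_q(B)$ has the law of $\rho_*$.*

*Proof.* Here $R_q(B)=(1+g^\top M_q^{-1}g)^{-1}$, whose conditional law depends only on the eigenvalues of $M_q$. Apply Lemma 3 with $(m,p)$ replaced by $(m+d-1,q+1)$, which preserves $m+p$. It shows that $M_q$ has the law of $T^\top T$ for a square $T$ with $TT^\top\sim W_q(m+d-1)$. These two matrices have the same eigenvalues, so (F2) applies. ∎

**Lemma 5 (Comparison).** *Let $q\le j\le r$. For every $j\times q$ matrix $B$ of rank $q$ and every continuous nondecreasing $\varphi$ on $[0,1]$,*
$$\mathbb E\varphi(R_j(B))\le\mathbb E\varphi(\rho_*).$$

*Proof.* By continuity in $B$, we may assume that its first $q$ rows are linearly independent. For $j>q$, let $B'$ be $B$ without its last row. By Lemma 4 and induction, it suffices to prove
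$$\mathbb E\varphi(R_j(B))\le\mathbb E\varphi(R_{j-1}(B')).\tag{6}$$

Put $\nu=m+p-2j$ and
$$F=B'^\top\Big(\sum_{i<j}W_i(2)\Big)B'.$$
The matrix $F$ is almost surely positive definite, because one Gaussian vector from each summand gives a triangular basis of $\mathbb R^{j-1}$.

For $C\succ0$, let $x_0,\dots,x_\nu$ be independent $\mathcal N(0,C)$ vectors, independent of $F$. Define
$$V(C)=\Big(1+x_0^\top\Big(F+\sum_{l=1}^\nu x_lx_l^\top\Big)^{-1}x_0\Big)^{-1}.$$
By the definition of $M_j$, the variable $V(B^\top B)$ has the law of $R_j(B)$. The variable $V(B'^\top B')$ has the law of $R_{j-1}(B')$, because
$$W_{j-1}(\nu)+\sum_{i<j}W_i(2)\ \overset{d}{=}\ W_{j-1}(\nu+2)+\sum_{i<j-1}W_i(2)\ \overset{d}{=}\ M_{j-1}.$$
Since $B^\top B\succeq B'^\top B'$, it remains to show that $V(C)$ is stochastically nonincreasing in $C$.

Let $\Xi$ have rows $x_0^\top,\dots,x_\nu^\top$. The Sherman–Morrison–Woodbury identity gives
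$$V(C)=1-x_0^\top(F+\Xi^\top\Xi)^{-1}x_0=\big[(I+\Xi F^{-1}\Xi^\top)^{-1}\big]_{00}.$$
Conditionally on $F$,
$$\Xi F^{-1}\Xi^\top\overset d=\sum_{l=1}^q\gamma_l\,\zeta_l\zeta_l^\top ,$$
where the $\zeta_l$ are independent standard Gaussian vectors in $\mathbb R^{\nu+1}$ and the $\gamma_l$ are the ordered eigenvalues of $F^{-1/2}CF^{-1/2}$.

Each $\gamma_l$ is nondecreasing in $C$. Use the same vectors $\zeta_l$ for every $C$. Under this coupling, the last sum is nondecreasing in the semidefinite order, so $V(C)$ is nonincreasing. This proves (6). ∎

### C.2 A Least Favorable Sequence of Priors

We first give an explicit form of the Hunt–Stein device.

**Lemma 6.** *Let $L$ be an $N\times N$ lower triangular matrix with independent entries, where $\log L_{ij}$ is uniform on $[2\kappa(N-j),\,2\kappa(N-j)+\kappa]$ for $j\le i$. Let $T$ be as in (F1) and independent of $L$, and put $Y=LT$. Then*
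$$\varepsilon_\kappa:=\mathbb E\,d_{\rm TV}\big(\mathrm{law}(T\mid Y),\mathrm{law}(T)\big)\longrightarrow0\qquad\text{as }\kappa\to\infty.$$

*Proof.* Fix a square lower triangular $D$ with positive diagonal. Reveal each row of $LD$ from right to left. We have
$$(LD)_{ij}=D_{jj}L_{ij}+c,\qquad c=\sum_{j<l\le i}L_{il}D_{lj}.$$
The number $c$ is determined by the entries already revealed, and $L_{ij}$ is independent of those entries. Also $|c|/L_{ij}=O(e^{-\kappa})$ uniformly on the support, with a constant depending on $D$.

The map $\log L_{ij}\mapsto\log(LD)_{ij}$ therefore moves points by $O(1)$ and has derivative $1+O(e^{-\kappa})$. It changes a uniform law on an interval of length $\kappa$ by $O(1/\kappa)$ in total variation. Summing over the entries shows that $d_{\rm TV}(\mathrm{law}(LD),\mathrm{law}(L))\to0$.

Extend $T$ to a square matrix $\widetilde T$ by appending the last $N-r$ columns of the identity. By dominated convergence, the distance between the laws of $(T,L\widetilde T)$ and $(T,L)$ tends to zero. The matrix $Y$ consists of the first $r$ columns of $L\widetilde T$. Hence the law of $(T,Y)$ is within $o(1)$ of a product law, and so within $o(1)$ of the product of its own marginals. The latter distance equals $\varepsilon_\kappa$. ∎

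**Proposition 1.** *Suppose the means are known, $\delta=e_p$ and $m\ge1$. Let $\varphi:[0,1]\to[0,1]$ be continuous and nondecreasing, and let $\varepsilon>0$. There is a prior on $\{\Sigma:e_p^\top\Sigma^{-1}e_p=1\}$ under which every rule satisfies $\mathbb E\varphi(\rho)\le\mathbb E\varphi(\rho_*)+\varepsilon$.*

*Proof.* **Step 1: regression coordinates.** Write a residual vector as $(z,y)$, with $z\sim\mathcal N(0,\Gamma)$ in $\mathbb R^N$ and $y\mid z\sim\mathcal N(\beta^\top z,1)$. The quadratic form of $\Sigma^{-1}$ is then
$$z^\top\Gamma^{-1}z+(y-\beta^\top z)^2.$$
A kernel containing $e_p$ gives $\rho=0$, so we may assume that the rule never chooses one. Thus $K=\{(Bv,a^\top v):v\in\mathbb R^q\}$, where $B\in\mathbb R^{N\times q}$ has orthonormal columns. Put $G=B^\top\Gamma^{-1}B$ and $\xi=a-B^\top\beta$. Equation (1) becomes
$$\rho=\min_v\big\{v^\top Gv+(1-\xi^\top v)^2\big\}=(1+\xi^\top G^{-1}\xi)^{-1}.\tag{7}$$

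Take $\Gamma=LL^\top$ with $L$ from Lemma 6, and independently take $\beta\sim\mathcal N(0,\tau I)$. By (F1), the first $N$ rows of $X$ form a matrix $Z=LTQ=YQ$.

**Step 2: removing the offset.** Given $X$ and $\Gamma$, the vector $\beta$ is Gaussian with covariance $C_\tau=(ZZ^\top+I/\tau)^{-1}$. By (F3), the conditional expectation of $\varphi(\rho)$ is at most
$$\psi_\tau(B,Z,\Gamma):=\mathbb E_{\xi\sim\mathcal N(0,B^\top C_\tau B)}\ \varphi\big((1+\xi^\top G^{-1}\xi)^{-1}\big).$$
Given $Z$, the last row of $X$ and the rule's random seed are independent of $\Gamma$. Hence every rule satisfies
$$\mathbb E\varphi(\rho)\le\mathbb E\max_B\Psi_\tau(B,Z),\qquad \Psi_\tau(B,Z)=\mathbb E[\psi_\tau(B,Z,\Gamma)\mid Z].\tag{8}$$

**Step 3: letting $\tau\to\infty$.** Keep $\kappa$ fixed. The functions $\Psi_\tau(\cdot,Z)$ are continuous on the compact set of orthonormal frames, and nonincreasing in $\tau$ by (F3). Their maxima therefore decrease to the maximum of their pointwise limit. Indeed, if $c$ is the limit of the maxima, the sets $\{\Psi_\tau\ge c\}$ are nested, nonempty and compact.

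There are two cases for the pointwise limit.

* If $Bv\notin\operatorname{range}(Z)$ for some $v$, then the variance of $v^\top\xi$ diverges. Since $\xi^\top G^{-1}\xi\ge(v^\top\xi)^2/(v^\top Gv)$, we get $\psi_\tau\to\varphi(0)$.
* Otherwise $B=YB_0$ for an $r\times q$ matrix $B_0$ of rank $q$. Then $B^\top C_\tau B\to B_0^\top B_0$ and $G=B_0^\top T^\top TB_0$. With $g\sim\mathcal N(0,I_r)$,
$$\psi_\tau\to f(T,B_0):=\mathbb E_g\,\varphi\Big(\big(1+g^\top B_0(B_0^\top T^\top TB_0)^{-1}B_0^\top g\big)^{-1}\Big).$$

If $m<q$, only the first case occurs. The right side of (8) then tends to $\varphi(0)=\mathbb E\varphi(\rho_*)$, as required.

**Step 4: controlling the orientation.** Let $m\ge q$. We have $\varphi(0)\le f\le1$, and $Q$ is independent of $(L,T)$. By dominated convergence, the right side of (8) tends to
$$\mathbb E\sup_{B_0}\mathbb E[f(T,B_0)\mid Y]\ \le\ \sup_{B_0}\mathbb Ef(T,B_0)+\varepsilon_\kappa .$$
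Lemmas 3 and 5 give $\mathbb Ef(T,B_0)=\mathbb E\varphi(R_r(B_0))\le\mathbb E\varphi(\rho_*)$ for every fixed $B_0$. Choose $\kappa$ so that $\varepsilon_\kappa<\varepsilon/2$, and then choose $\tau$ sufficiently large. ∎

**Remark 1.** When $m<q$, the argument also works with $\Gamma=I$. The hard covariances then differ from the identity by a matrix of rank at most two.

### C.3 The Optimal Law with Known Means

**Theorem 1.** *Suppose the two means are known and distinct, and $m\ge1$. For every $\Delta>0$ and every continuous nondecreasing $\varphi:[0,1]\to[0,1]$,*
$$\sup_{\rm rules}\ \inf_{\Sigma:\ \delta^\top\Sigma^{-1}\delta=\Delta^2}\mathbb E\varphi(\rho)=\mathbb E\varphi(\rho_*).$$
*If $m\ge q$, padded LDA with $\delta$ in place of $\hat\delta$ attains this value for all $\varphi$ and $\Delta$ at once.*

*Proof.* Change coordinates so that $\delta=\Delta e_p$. The score $\rho$ does not depend on the length of $\delta$, so Proposition 1 gives "$\le$". The reverse inequality is trivial if $m<q$. Otherwise it is Lemma 1 with $h=d$. ∎

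### C.4 Finite Sample Limits with Unknown Means

In this subsection, $m=n-2\ge1$.

**Lemma 7.** *For every rule and every $\Delta_0>0$,*
$$\inf_{\mu_0,\mu_1,\Sigma:\ \Delta\ge\Delta_0}\mathbb E\rho\le\mathbb E\rho_*.$$

*Proof.* Draw $\Sigma$ from the prior of Proposition 1 with $\varphi(x)=x$. Independently draw standard Gaussian vectors $\zeta_0,\zeta_1$, and set
$$\mu_0=t\zeta_0,\qquad\mu_1=t^2e_p+t\zeta_1 .$$
As $t\to\infty$, we have $\delta/t^2\to e_p$, so $\mathbb P(\Delta\ge\Delta_0)\to1$.

For fixed $\Sigma$, the score $\rho$ is a $2$-Lipschitz function of the unit vector $\Sigma^{-1/2}\delta/\Delta$, uniformly in $A$. Scoring the rule against $e_p$ instead of $\delta$ therefore changes its prior average by $o(1)$.

Given $\Sigma$, the sample means are independent of each other and of $X$, with laws
$$\mathcal N(0,t^2I+\Sigma/n_0)\quad\text{and}\quad\mathcal N(t^2e_p,t^2I+\Sigma/n_1).$$
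Deleting the terms $\Sigma/n_c$ changes these laws by $o(1)$ in total variation. By dominated convergence, the same holds for the joint law of $(\Sigma,X,\bar x_0,\bar x_1)$.

After this deletion, the sample means are independent of $(\Sigma,X)$ and act only as a random seed. Proposition 1 now bounds the prior average of $\rho$ by $\mathbb E\rho_*+\varepsilon+o(1)$. Let $t\to\infty$ and then $\varepsilon\to0$. ∎

**Theorem 2 (Main result).** *With unknown means and $n\ge3$,*
$$\sup_{\rm rules}\ \inf_{\mu_0,\mu_1,\Sigma}\mathbb E[\mathrm{Eff}]=\Big(1-\frac{q}{m+d}\Big)\mathbb I\{m\ge q\}.$$
*If $m\ge q$, padded LDA attains this value.*

*Proof.* When $\Delta\ge\Delta_0$, we have $\mathrm{Eff}\le\rho+(1+w\Delta_0^2)^{-1}$. Lemma 7 with $\Delta_0\to\infty$ gives "$\le$".

For the reverse inequality, assume $m\ge q$. If $\delta=0$, then $\mathrm{Eff}=1$. Otherwise $1-\mathrm{Eff}=\lambda(1-\rho)/(\lambda+n)$. Using (5) with $h=d$, together with $\lambda\eta_{q+1}(\lambda)\le1$, we get
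$$\mathbb E[1-\mathrm{Eff}]\le\frac q{m+d}\cdot\frac{\lambda+m-q}{\lambda+n}\le\frac q{m+d}.\qquad∎$$

The threshold does not depend on the offset used to define Eff, as the next result shows.

**Theorem 3.** *With unknown means, $n\ge3$ and $\Delta_0>0$, put $\lambda_0=nw\Delta_0^2$ and*
$$\mathcal R=\inf_{\rm rules}\ \sup_{\mu_0,\mu_1,\Sigma:\ \Delta\ge\Delta_0}\mathbb E[1-\rho],\qquad \ell=q\max\Big\{\frac1{m+d},\ \eta_p(\lambda_0)\Big\}.$$
*If $m<q$, then $\mathcal R=1$. If $m\ge q$, then*
$$\ell\le\mathcal R\le\min\Big\{2\ell,\ \frac q{m+d}\Big(1+\frac{m-q}{\lambda_0}\Big)\Big\}.$$
*In particular, $\mathcal R=1-d/p$ when $m=q$.*

*Proof.* Lemma 7 settles the case $m<q$, and gives $\mathcal R\ge q/(m+d)$ otherwise.

The bound $\mathcal R\ge q\eta_p(\lambda_0)$ is the known-covariance bound of [9], whose argument we recall. Take $\Sigma=I$, $\mu_0=-n_1\delta/n$ and $\mu_1=n_0\delta/n$, with $\delta=\Delta_0u$ and $u$ uniform on the unit sphere. The posterior density of $u$ is proportional to $\exp(nw\Delta_0\hat\delta^\top u)$. Its even part increases with $|\hat\delta^\top u|$. Hence the posterior second-moment matrix has its largest eigenvalue along $\hat\delta$, and its other $p-1$ eigenvalues are equal. By (4), their common value has expectation $\eta_p(\lambda_0)$. Every $q$-dimensional kernel therefore has average loss at least $q\eta_p(\lambda_0)$.

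The second upper bound follows from (5) with $h=d$ and (3). For the first, consider two cases. If $m<p$, take $h=p-m$ in (5), which gives
$$\mathcal R\le\frac qp\le\frac{2q}{m+d}\le2\ell.$$
If $m\ge p$, take $h=1$, which gives
$$\mathcal R\le\frac{q+(m+1-p)\,q\eta_p(\lambda_0)}{m+1}\le\frac{(m+d)+(m+1-p)}{m+1}\,\ell\le2\ell.\qquad∎$$

## D. Extensions and Comparisons

### D.1 More Than Two Classes

**Corollary 1.** *Consider $C\ge2$ Gaussian classes with known distinct means and a common unknown covariance. Suppose there are $m\ge1$ samples and $C-1\le d<p$. Let $\rho_{cc'}$ be the retained fraction for classes $c$ and $c'$. For $\varphi$ as in Theorem 1,*
$$\sup_{\rm rules}\ \inf_\Sigma\ \min_{c\ne c'}\mathbb E\varphi(\rho_{cc'})=\mathbb E\varphi(\rho_*).$$

*Proof.* Theorem 1, applied to one pair using all $m$ residuals, gives "$\le$". If $m\ge q$, choose a $d$-dimensional $H$ containing all the mean differences, and apply Lemma 1 to each pair. If $m<q$, the reverse inequality is trivial. ∎

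### D.2 The Worst Case for LOL, PCA and rrLDA

Sample LOL has rows $\hat\delta$ and the top $d-1$ eigenvectors of $S$. Sample rrLDA uses the top $d$ eigenvectors of $S$, and sample PCA uses those of the total scatter matrix.

**Proposition 2.** *Let $d\le\min(p-1,n-2)$, and fix $\Delta>0$. For each of these three rules, the infimum of $\mathbb E\rho$ over parameters with separation $\Delta$ is zero.*

*Proof.* Take $\Sigma=\operatorname{diag}(1,\dots,1,\epsilon^2)$, $\mu_0=0$ and $\mu_1=\epsilon\Delta e_p$. Couple these models by rescaling the last coordinate, and let $\epsilon\to0$.

Both scatter matrices converge to Wishart matrices supported on $e_p^\perp$. Almost surely, these limits have rank at least $d$ and simple positive eigenvalues. Their top $d$ eigenvectors therefore converge, up to sign, to vectors in $e_p^\perp$. The vector $\hat\delta$ converges to a nondegenerate Gaussian vector in $e_p^\perp$, independent of $S$. This limit almost surely avoids the span of the first $d-1\le p-2$ limiting eigenvectors of $S$.

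For each rule, $A$ thus converges to a matrix of rank $d$ with rows in $e_p^\perp$. Hence $A\Sigma A^\top$ has a positive definite limit, while $A\delta\to0$. So $\rho\to0$ almost surely, and dominated convergence finishes the proof. ∎

Letting $\Delta\to\infty$ shows that the worst-case expected efficiency of these rules is also zero.

### D.3 The Cost of Coordinate Independence

With known means, call a rule *equivariant* if, for every $X$ and every invertible $D$ with $D\delta=\delta$, the kernel $K(DX)$ has the law of $DK(X)$.

**Proposition 3.** *Suppose the two means are known and distinct, and $m\ge p$. For every equivariant rule and every $\Sigma$, the score $\rho$ is stochastically at most $\mathrm{Beta}((m+1-q)/2,q/2)$. The rule of order one with $H=\operatorname{span}(\delta)$ is equivariant and attains this law.*

*Proof.* The second assertion follows from the construction and Lemma 1.

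For the first, change coordinates so that $\Sigma=I$ and $\delta\propto e_p$. Multiplying $X$ on the right by an independent uniform orthogonal matrix preserves both equivariance and the law of $\rho$. We may therefore assume that the rule is a randomized function of $S$. By (F1),
$$S=D\begin{pmatrix}I_N&0\\0&s\end{pmatrix}D^\top,\qquad D=\begin{pmatrix}T&0\\g^\top&1\end{pmatrix},$$
where $T$, $g$ and $s$ are independent and $g\sim\mathcal N(0,I_N)$. Equivariance lets us write $K=DK_0$, where $K_0$ is independent of $(T,g)$ and has an $O(N)$-invariant law.

If $e_p\in K_0$, then $\rho=0$. Conditionally on the complementary event, $K_0=\{(B_0v,a^\top v):v\in\mathbb R^q\}$, where $B_0$ may be taken to be a uniform orthonormal frame. Equation (7) holds with
$$\xi=a+B_0^\top g,\qquad G=B_0^\top T^\top TB_0 .$$
By (F3), setting $a=0$ increases $\rho$ stochastically. The matrix $T^\top T$ has the eigenvalues of $TT^\top\sim W_N(m)$, and $B_0$ is uniform, so $G\sim W_q(m)$. The vector $B_0^\top g$ is standard Gaussian and independent of $G$. Now apply (F2). ∎

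This law coincides with that of $\rho_*$ only after $m$ is increased to $m+d-1$. Equivariance therefore costs exactly $d-1$ samples.
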